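# Joint Binary-Continuous Fractional Programming in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-convex sum-of-ratios programs in which each of $m$ items carries one binary and one continuous decision, as in assortment and pricing or competitive facility location under the mixed-logit model. Unless P = NP, such programs cannot be solved to accuracy $\epsilon$ in worst-case time polynomial in $\log(1/\epsilon)$, even with two ratios. We prove that a small random perturbation of the data removes this obstacle. Suppose that the numbers of ratios and coupling constraints are fixed and the data have polynomial magnitude. We give a branch-and-bound method that always returns a feasible $\epsilon$-optimal solution, visits $O(m\log(1/\epsilon))$ nodes in expectation, and spends on each node a polynomial number of operations independent of $\epsilon$. No convexity, uniqueness or nondegeneracy is assumed. The analysis rests on an *isolation theorem* valid on every compact feasible set. Under the randomized Exponential Time Hypothesis, the degree of the polynomial must grow linearly with the number of ratios, as ours does. For unperturbed data, we obtain polynomial dependence on $\log(1/\epsilon)$ when a constant number of items may be split among several decisions. We apply these results to joint location and cost optimization and to joint assortment and pricing.

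**Notation:** We write $[m]=\{1,\dots,m\}$. Unless marked otherwise, norms, distances and diameters refer to the maximum norm.

## 1 Introduction

We consider the program

$$
\max_{w\in\mathcal Z}\ \Big\{f(w)=\sum_{t\in[T]}\frac{a_t+\sum_{i\in[m]}g_i^t(w_i)}{b_t+\sum_{i\in[m]}h_i^t(w_i)}\Big\}.\tag{SoR}
$$

An *option* for item $i$ is a pair $w_i=(y_i,x_i)$ with $y_i\in\{0,1\}$ and $x_i\in X_i(y_i)$. Here $X_i(0)$ and $X_i(1)$ are compact intervals, one of which may be empty. The set $\mathcal Z$ consists of the choices of options that satisfy $k$ coupling constraints $Ay+Bx\le C$. Taking $X_i(0)=\{0\}$ makes a budget on $\sum_i\alpha_iy_ix_i$ linear.

Pham et al. (2022) introduced this class, with terms of the form $y_ig_i^t(x_i)$ and $y_ih_i^t(x_i)$, and sought to solve it efficiently to arbitrary precision. They place $K$ breakpoints on each continuous variable and obtain a mixed-integer convex program with more than $mK$ binary variables and error bound $O(1/K)$. Each further digit of guaranteed accuracy thus multiplies the number of breakpoints by ten. *We ask whether each further digit can instead be obtained at a fixed polynomial cost.*

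**Competitive facility location and cost optimization.** In the maximum capture problem, a firm opens facilities to attract customers who choose according to a logit model (Benati and Hansen, 2002). With fixed spending, the continuous relaxation is a convex program and cutting-plane methods work well (Ljubić and Moreno, 2018). When spending is a continuous decision, there can be several local optima (Duong et al., 2022).

**Product assortment and pricing.** With fixed prices, mixed-logit assortment optimization is NP-hard for two segments (Rusmevichientong et al., 2014). It has fully polynomial approximation schemes for a fixed number of segments (Mittal and Schulz, 2013; Désir et al., 2022). Pricing on a finite grid is also NP-hard for two segments (Zhu et al., 2026). For continuous prices and a fixed assortment, van de Geer and den Boer (2022) and Pham and Mai (2026) give approximation schemes whose bounds are powers of $1/\epsilon$. Both require all segments to have the same price sensitivity for each product.

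**Smoothed analysis.** In the model of Spielman and Teng (2004), an adversary chooses an instance that is then randomly perturbed. Beier and Vöcking (2006) showed that binary linear problems with pseudo-polynomial algorithms have polynomial smoothed complexity. Röglin and Vöcking (2007) treated bounded integer variables, and Röglin and Teng (2009) obtained polynomial expected time. Related results cover low-rank quasi-concave minimization (Kelner and Nikolova, 2007) and branch-and-bound on random binary programs (Dey et al., 2023). All these problems have finitely many candidate solutions. The usual tool, descended from the isolation lemma of Mulmuley et al. (1987), is a lower bound on the gap between the best and the next best solutions. *With continuous variables, that gap is zero.*

**Spatial branch-and-bound.** Many boxes may survive near an optimum, which is known as the cluster problem. Its classical analyses count these boxes in terms of the Hessian at a nondegenerate optimum (Du and Kearfott, 1994; Wechsung et al., 2014). Nondegeneracy is generic (Spingarn and Rockafellar, 1979), but this qualitative fact gives no bound on running time.

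**Our contributions.**

- **(i) Smoothed polynomial time.** For fixed $T$ and $k$, a randomly perturbed instance of (SoR) can be solved in an expected number of operations equal to a polynomial times $\log(1/\epsilon)$ (Theorem 2). The number of breakpoints per variable at each node does not depend on $\epsilon$. To our knowledge, no such bound was known for either application.
- **(ii) Isolation with continuous variables.** On any compact feasible set, the $\tau$-optimal solutions of a perturbed problem lie in an expected *constant* number of sets whose diameter is a polynomial times $\sqrt\tau$ (Theorem 1).
- **(iii) Lower bounds and worst-case guarantees.** The noise cannot be dispensed with, and the dependence of our exponent on $T$ has the right order (Proposition 2). Without noise, polynomial time is attainable if $T+k$ items may be split (Theorem 3).

**Paper Outline.** Section 2 describes the method, and Section 3 states its guarantees. Section 4 treats the applications, and Section 5 concludes. The proofs are in Appendix A.

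## 2 Solution Method: Local Discretization and Branch-and-Bound

Throughout, $\mathcal Z\neq\emptyset$, $f^*$ is the optimal value, and $0<\epsilon\le1/2$. A feasible point is *$\tau$-optimal* if its value is at least $f^*-\tau$.

**Assumption 1.** For a given integer $\Gamma\ge2$:

- (i) The entries of $A,B,C$ and the endpoints of the intervals are integers of absolute value at most $\Gamma$.
- (ii) We have $|a_t|,|b_t|\le\Gamma$. The functions $g_i^t(y,\cdot)$ and $h_i^t(y,\cdot)$ and their derivatives are bounded by $\Gamma$ in absolute value, and the derivatives are $\Gamma$-Lipschitz.
- (iii) Every denominator is at least $1/\Gamma$ for every choice of options, feasible or not.

Some restriction on the constraints is necessary, however the objective is perturbed. Finding a feasible point is NP-hard with two rows of exponentially large coefficients (Subset Sum), and with an unbounded number of rows of small coefficients (3-SAT).

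### 2.1 Perturbation Model

An adversary chooses $\mathcal Z$ and an objective $f(w;\xi)$ whose data depend on a parameter $\xi$ in a box $\Xi\subseteq[-1,1]^p$. Assumption 1 must hold for every $\xi\in\Xi$. The coordinates of $\xi$ are then drawn independently, with densities bounded by a given $\phi\ge1$. The algorithm must solve the instance that is drawn. Put $G(w;\xi)=\nabla_\xi f(w;\xi)$.

**Assumption 2.** The functions $f$ and $G$ are continuous on $\mathcal Z\times\Xi$, and for all $w,w'\in\mathcal Z$ and $\xi\in\Xi$:

- (i) $\|G(w;\xi)\|\le\Gamma$, and $f(w;\cdot)+\frac\Gamma2\|\cdot\|_2^2$ is convex on $\Xi$.
- (ii) $\|w-w'\|\le\Gamma\,\|G(w;\xi)-G(w';\xi)\|$.

Part (i) holds whenever the first two derivatives in $\xi$ are suitably bounded. Part (ii) says that different solutions respond differently to the noise.

*Every* instance $f_0$ satisfying Assumption 1 has such a perturbation, namely

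$$f(w;\xi)=f_0(w)+\xi\cdot w,\qquad p=2m.\tag{1}$$

Here $G=w$, the new term is one more ratio with denominator 1, and it suffices to double $\Gamma$. In Section 4 we instead perturb utility coefficients or unit costs.

### 2.2 Optimizing over a Box

Fix $\xi$. Let $s_i(w_i)\in\mathbb R^{2T}$ list the values $g_i^t(w_i)$ and then the values $h_i^t(w_i)$. Then $f(w)=F(z(w))$, where

$$z(w)=(a,b)+\sum_i s_i(w_i),\qquad F(z)=\sum_t z_t/z_{T+t}.$$

Every $z(w)$ lies in the convex region given by $\|z\|\le(m+1)\Gamma$ and $z_{T+t}\ge1/\Gamma$ for all $t$. There, $\|\nabla F\|_1\le3Tm\Gamma^3$, and the second partial derivatives of $F$ are at most $4m\Gamma^4$ in absolute value. With $\Lambda=16Tm^3\Gamma^6$, we therefore have

$$\|s_i(w_i)-s_i(w_i')\|\le2\Gamma\|w_i-w_i'\|,\tag{2}$$
$$\|\nabla F(z)-\nabla F(z')\|_1\le\Lambda\|z-z'\|,\tag{3}$$
$$|f(y,x')-f(y,x)-\nabla_xf(y,x)\cdot(x'-x)|\le\Lambda\|x'-x\|^2.\tag{4}$$

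Inequality (2) also holds when $y_i\ne y_i'$, because the options are then at distance at least 1.

The first lemma rounds an optimal solution to a grid, keeping feasibility and losing only a second-order term. Put $\bar q=k!\,\Gamma^k$.

**Lemma 1.** *Let $w^*=(y^*,x^*)$ be optimal and let $1/\Delta$ be a positive integer. There are $q\in[\bar q]$ and a feasible $\bar w=(y^*,\bar x)$ such that $\bar x\in(\Delta/q)\mathbb Z^m$, $\|\bar x-x^*\|\le\Delta$ and $f(\bar w)\ge f^*-\Lambda\Delta^2$.*

Let $\delta_0$ be the least power of two exceeding $4\Gamma$. Set $\gamma=(2^{15}m^2p^2\phi^2\Gamma^4)^{-1}$, and let $K$ be the least power of two with $K\ge10\Lambda m^2\Gamma/\gamma$. To each *scale* $\delta\in\{\delta_0,\delta_0/2,\dots\}$ we attach

$$\Delta=\frac\delta K,\qquad r=\frac{\delta}{16m},\qquad\tau=\gamma\delta^2.\tag{5}$$

Then $1/\Delta$ is an integer and $\Delta\le r$.

Consider a box $\mathcal B=\prod_i\mathcal B_i\subset(\mathbb R^2)^m$ with sides at most $\delta$. We use one set of breakpoints for all ratios, as Pham et al. (2022) do, and a dynamic program over rounded numerators and denominators, as in Mittal and Schulz (2013) and Désir et al. (2022). By itself, this rounding would lose order $\Delta$, which is far more than $\tau$ on a small box. We therefore carry the linear part of $F$ exactly, as a score. The rounding then affects only the curvature, and the loss is of order $\delta\Delta$.

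> **Box Procedure.** For each $q\in[\bar q]$:
>
> - **Step 1 (Discretize).** Let $O_i$ be the set of options within distance $\Delta$ of $\mathcal B_i$ that have $x_i\in(\Delta/q)\mathbb Z$. If some $O_i$ is empty, skip this $q$. Otherwise pick any $w_i^0\in O_i$ and set $\lambda=\nabla F(z(w^0))$.
> - **Step 2 (Label).** Let $A_i,B_i$ be the $i$-th columns of $A,B$. Give $w_i\in O_i$ the score $\lambda\cdot s_i(w_i)$ and the integer label
> $$\Big(\Big\lfloor\frac{s_i(w_i)-s_i(w_i^0)}\Delta\Big\rfloor,\ \frac q\Delta\big(A_i(y_i-y_i^0)+B_i(x_i-x_i^0)\big)\Big).$$
> - **Step 3 (Combine).** By dynamic programming over the items, find for each attainable sum of labels a selection in $\prod_iO_i$ with the largest total score.
>
> Among all selections found, return a feasible one with the largest value of $f$, if there is one.

**Proposition 1.** *Any returned point is feasible and lies within distance $r$ of $\mathcal B$. If $\mathcal B$ contains an optimal solution, a $(\tau/2)$-optimal point is returned. For fixed $T$ and $k$, the procedure uses $(mp\phi\Gamma)^{O(T+k^2)}$ operations at every scale.*

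An operation is an arithmetic operation, a comparison, a rounding, or an evaluation of one of the given functions.

### 2.3 Branch-and-Bound on a Shifted Grid

We now halve the scale repeatedly, as in the scaling method of Hochbaum and Shanthikumar (1990) for separable convex programs. Without convexity, several boxes may have to be kept. A random shift makes it unlikely that a small cluster of good solutions is cut in many coordinates.

Let $J=\lceil\frac12\log_2(1/\epsilon)\rceil$, and let $\rho$ be the largest power of two not exceeding $\delta_02^{-J}/(16m)$.

> **B&B Procedure.**
>
> - **Step 1 (Initialize).** Draw $\sigma_1,\dots,\sigma_{2m}$ independently and uniformly from the multiples of $\rho$ in $[0,\delta_0/2)$. Start with the box $\prod_j[-\delta_0/4-\sigma_j,\ 3\delta_0/4-\sigma_j]$, which contains $\mathcal Z$. Perform Steps 2–4 for $\ell=1,\dots,2mJ$.
> - **Step 2 (Branch).** Halve every current box in the same coordinate, taking the $2m$ coordinates in cyclic order. All sides now equal $\delta$ or $\delta/2$, where $\delta=\delta_02^{-\lfloor\ell/2m\rfloor}$.
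> - **Step 3 (Evaluate).** Run the Box Procedure at scale $\delta$ on each box. The *incumbent* is the best point found so far.
> - **Step 4 (Prune).** Keep exactly the boxes that returned a point whose value is within $\tau$ of the incumbent's.
>
> Return the incumbent.

## 3 Performance Guarantees

### 3.1 Expected Running Time

Every surviving box is close to a near-optimal solution, so we need to know how these solutions are spread out. The following theorem uses nothing about (SoR).

**Theorem 1 (Isolation).** *Let $\mathcal Z$ be any nonempty compact subset of a Euclidean space. Let $f$ satisfy Assumption 2 with $\Gamma\ge2$, and let $\xi$ be drawn as in Section 2.1. For all $\tau,r>0$, the $\tau$-optimal solutions of $\max_{w\in\mathcal Z}f(w;\xi)$ can be covered by at most $N(\xi)$ sets of diameter at most $r$, where*

$$\mathbb E\,N(\xi)\le\Big(1+\frac{8\phi\Gamma^2\sqrt\tau}{r}\Big)^p.$$

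The bound is at most $e$ once $r\ge8p\phi\Gamma^2\sqrt\tau$. This square-root relation matches the second-order accuracy of the Box Procedure, and together they give our main result.

**Theorem 2.** *Fix $T$ and $k$, and suppose that Assumptions 1 and 2 hold. For every $\xi$ and every shift, the B&B Procedure returns a feasible $\epsilon$-optimal solution of (SoR). It evaluates at most $30m\lceil\frac12\log_2(1/\epsilon)\rceil$ boxes in expectation. Its expected number of operations is*

$$(mp\phi\Gamma)^{O(T+k^2)}\cdot\log(1/\epsilon),$$

*and it suffices to evaluate the data to $O(\log(mp\phi\Gamma/\epsilon))$ bits.*

Thus, when the functions can be evaluated in polynomial time, noise of inverse polynomial size gives polynomial expected bit complexity. The bound on the number of boxes holds for any mixed-integer nonlinear program that satisfies Assumption 2 and has a subroutine with the first two properties in Proposition 1.

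### 3.2 Lower Bounds

The randomized Exponential Time Hypothesis (ETH) states that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT with $N$ clauses in time $O(2^{c_0N})$. This is equivalent to its usual form in terms of variables (Impagliazzo et al., 2001).

**Proposition 2.** *Consider algorithms that always return an $\epsilon$-optimal solution on instances with $k=0$, $\Gamma=O(T)$ and perturbation (1). Measure time in bit operations.*

- *(i) For $T=2$, expected time polynomial in $m$, $\log\phi$ and $\log(1/\epsilon)$ implies NP = ZPP. Without the perturbation, time polynomial in the input length and $\log(1/\epsilon)$ implies P = NP.*
- *(ii) Under the randomized ETH, there is $c>0$ such that expected time $O((m\phi/\epsilon)^{cT})$ is impossible for every $T\ge2$.*

### 3.3 Unperturbed Instances

There is a second way around Proposition 2. A *split solution* assigns each item a finitely supported probability distribution on its options. In every numerator, denominator and constraint, the item contributes its expectation. An item is *split* if its distribution is not a point mass. We replace Assumptions 1 and 2 by the following, which allows exponentially large data. Polynomials are encoded densely.

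**Assumption 3.** The numbers $a_t,b_t$, the constraints and the intervals are rational, with encoding length at most $L$. Every denominator is at least 1 for every choice of options. Given $n$, one can compute in time $\mathrm{poly}(L,n)$ piecewise polynomials with rational data that are within $2^{-n}$ of the functions $g_i^t(y,\cdot)$ and $h_i^t(y,\cdot)$.

**Theorem 3.** *Fix $T$ and $k$, and suppose that Assumption 3 holds. In deterministic time $\mathrm{poly}(L,\log(1/\epsilon))$, one can compute a split solution that has at most $T+k$ split items and violates each coupling constraint by at most $\epsilon$. Its value is at least that of every feasible split solution minus $\epsilon$, and hence at least $f^*-\epsilon$.*

The bound on split items is of Shapley–Folkman type (Aubin and Ekeland, 1976). The difficulty is the running time. The objective remains non-convex, and it is maximized over a Minkowski sum of $m$ sets, whose boundary can have exponential degree. We avoid an exact description by using the next lemma.

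**Lemma 2.** *Fix $d$. Let the graphs of $\psi_1,\dots,\psi_M:[0,1]^d\to[-1,1]$ be given by Boolean combinations of sign conditions on rational polynomials. In time polynomial in $n$ and the input length, one can compute a list of rational polynomial maps $P:\mathbb R^d\to\mathbb R^M$ with the following property. For every $\theta\in[0,1]^d$ outside a set of volume at most $2^{-n}$, some listed map satisfies $\|P(\theta)-\psi(\theta)\|\le2^{-n}$.*

This is an algorithmic relative of the parametrization theorems of Yomdin and Gromov (see Yomdin, 2014) and of Binyamini and Novikov (2019). From that literature we borrow the ideas of cutting at the zeros of a high derivative and of subdividing geometrically toward the cuts.

## 4 Applications

In both applications, $X_i(0)=\{0\}$ and $X_i(1)=[l_i,u_i]$. Segment $t$ has weight $\omega_t>0$ and chooses item $i$ with probability

$$P_{ti}=\frac{y_i\exp(\eta_{ti}x_i+\kappa_{ti})}{U_t+\sum_jy_j\exp(\eta_{tj}x_j+\kappa_{tj})}.$$

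We put $P_{t0}=1-\sum_iP_{ti}$. Call an instance *$V$-bounded* if Assumption 1(i) holds with bound $V$ and, for every value of the noise, $|\eta_{ti}|\le V$ and the numbers $\omega_t$, $U_t$ and $\exp(\eta_{ti}x+\kappa_{ti})$, $x\in[l_i,u_i]$, lie in $[1/V,V]$. We keep $T$ and $k$ fixed. A cardinality constraint together with a budget, as in the experiments of Pham et al. (2022), has $k=2$.

### 4.1 Joint Facility Location and Cost Optimization

Here $x_i$ is the spending at site $i$, and the objective is the captured demand $\sum_t\omega_t(1-P_{t0})$. The utility coefficients are estimated from data, so they are natural quantities to perturb.

**Proposition 3.** *Add independent noise, supported in $[-1,1]$ with density at most $\phi$, to each $\kappa_{ti}$ and $\eta_{ti}$. If the instance is $V$-bounded, an $\epsilon$-optimal choice of locations and spending can be found in an expected $\mathrm{poly}(m,V,\phi)\log(1/\epsilon)$ operations.*

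### 4.2 Joint Assortment and Price Optimization

Here $x_i$ is a price, $U_t=1$, and the objective is the profit $\sum_t\omega_t\sum_i(x_i-c_i)P_{ti}$. One random number per product suffices, and price sensitivities may differ across segments.

**Proposition 4.** *Consider a $V$-bounded instance with $\eta_{ti}\le-1/V$ and $|c_i|\le V$. Add independent noise, supported in $[-1,1]$ with density at most $\phi$, to each unit cost $c_i$. An $\epsilon$-optimal assortment and prices can be found in an expected $\mathrm{poly}(m,V,\phi)\log(1/\epsilon)$ operations.*

When the segments share their price sensitivities, splitting can be undone, and Theorem 3 gives worst-case results.

**Proposition 5.** *Suppose that $\eta_{ti}=-\beta_i<0$ and $l_i,c_i\ge0$. Let the numbers $e^{\kappa_{ti}}$ and all other data be rational, with encoding length $L$. The following can be computed in deterministic time $\mathrm{poly}(L,\log(1/\epsilon))$.*

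- *(i) Feasible $\epsilon$-optimal prices for a fixed assortment, subject to price bounds and $k$ constraints $Bx\le C$ with $B\ge0$.*
- *(ii) When prices have only lower bounds, an assortment of at most $M+T$ products, with prices, whose profit is at least the optimum for $M$ products minus $\epsilon$.*

Part (i) replaces the power of $1/\epsilon$ by a power of $\log(1/\epsilon)$ in the model of van de Geer and den Boer (2022). It does the same in the model of Pham and Mai (2026) when the number of budget constraints is fixed.

## 5 Conclusion

With a fixed number of ratios and coupling constraints, and data of polynomial magnitude, a perturbed binary-continuous fractional program can be solved globally at a polynomial expected cost per digit. Worst-case hardness also disappears when $T+k$ items may be split.

These are complexity results. The polynomials have large degree, particularly in Theorem 3, and we have not tested the methods numerically. It remains open whether the convex relaxations used in current solvers can replace the Box Procedure, and whether perturbing the right-hand sides allows constraint coefficients of arbitrary size.

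# APPENDIX

## A Proofs

### A.1 Proof of Lemma 1

Consider the polytope of vectors $x$ that are feasible together with $y^*$. Let $\mathcal F$ be the face that contains $x^*$ in its relative interior. By optimality, $\nabla_xf(w^*)\cdot(x-x^*)=0$ for all $x\in\mathcal F$. Let $\bar x$ be a vertex of the nonempty polytope

$$\mathcal F\cap\prod_i\big[\Delta\lfloor x_i^*/\Delta\rfloor,\ \Delta\lceil x_i^*/\Delta\rceil\big].$$

Then $\bar w$ is feasible, $\|\bar x-x^*\|\le\Delta$, and (4) gives the bound on $f(\bar w)$.

The vector $\bar x/\Delta$ solves a nonsingular linear system with integer right-hand side whose rows are unit vectors or rows of $B$. Up to sign, its determinant is 1 or a minor of $B$. Its absolute value $q$ is therefore at most $k!\,\Gamma^k$, and Cramer's rule gives $\bar x\in(\Delta/q)\mathbb Z^m$. ∎

### A.2 Proof of Proposition 1

The first claim holds because $\Delta\le r$.

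Any two options in $O_i$ are within distance $\delta+2\Delta\le2\delta$, and $|O_i|\le2(2Kq+1)$. By (2), the first $2T$ entries of a label are at most $4\Gamma K$ in absolute value. The last $k$ entries are at most $4\Gamma Kq$ in absolute value, and they are integers because $1/\Delta$ is. Each stage of the dynamic program thus has at most

$$(8m\Gamma K+1)^{2T}(8m\Gamma Kq+1)^k$$

states. Since $K$ is polynomial in $m,p,\phi,\Gamma$ and $q\le k!\,\Gamma^k$, the operation count follows.

Now suppose that $\mathcal B$ contains an optimal $w^*$, and take $q$ and $\bar w$ from Lemma 1. Then $\bar w\in\prod_iO_i$. Let $\hat w$ be the selection found for the label sum of $\bar w$. It is feasible, because the last $k$ entries of that sum determine $Ay+Bx$.

Write $\hat z=z(\hat w)$ and $\bar z=z(\bar w)$. The other entries of the label sum and the choice of $\hat w$ give

$$\|\hat z-\bar z\|\le m\Delta,\qquad\lambda\cdot(\hat z-\bar z)\ge0.$$

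By (2), the segment joining $\hat z$ and $\bar z$ lies within distance $4m\Gamma\delta$ of $z(w^0)$. For some $z$ on this segment, the mean value theorem and (3) yield

$$F(\hat z)-F(\bar z)\ge(\nabla F(z)-\lambda)\cdot(\hat z-\bar z)\ge-4\Lambda m^2\Gamma\delta\Delta.$$

Hence

$$f^*-f(\hat w)\le\Lambda\Delta^2+4\Lambda m^2\Gamma\delta\Delta\le5\Lambda m^2\Gamma\delta^2/K\le\tau/2.\qquad∎$$

### A.3 Proof of Theorem 1

Let $W(\xi)$ be the set of $\tau$-optimal solutions, and define

$$\mathcal K(\xi)=\operatorname{conv}\{G(w;\xi)+\Gamma\xi:\ w\in W(\xi)\}\subseteq[-2\Gamma,2\Gamma]^p.$$

The graph of $\mathcal K$ is compact, by continuity and Carathéodory's theorem. All sets and functions below are therefore measurable.

**Step 1: approximate monotonicity.** Put $\Psi(\xi)=\max_wf(w;\xi)+\frac\Gamma2\|\xi\|_2^2$. Let $w\in W(\xi)$ and $v=G(w;\xi)+\Gamma\xi$. By Assumption 2(i), for every $\xi'\in\Xi$,

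$$\Psi(\xi')\ge f(w;\xi')+\tfrac\Gamma2\|\xi'\|_2^2\ge\Psi(\xi)-\tau+v\cdot(\xi'-\xi).$$

The inequality between the outer terms extends to all $v\in\mathcal K(\xi)$. Exchanging $\xi$ and $\xi'$ and adding gives

$$(v-v')\cdot(\xi-\xi')\ge-2\tau\qquad\text{for }v\in\mathcal K(\xi),\ v'\in\mathcal K(\xi').\tag{6}$$

**Step 2: volumes of projections.** For nonempty $I\subseteq[p]$, let $\mathcal K_I(\xi)$ be the projection of $\mathcal K(\xi)$ on the coordinates in $I$. Fix the coordinates of $\xi$ outside $I$, and consider

$$\mathcal M=\{(\xi_I,v_I):\ \xi\in\Xi,\ v\in\mathcal K(\xi)\}\subset\mathbb R^{2|I|}.$$

Following Minty (1962), change variables to $(u,v_I)$ with $u=\xi_I+v_I$. This preserves volume. If two points of $\mathcal M$ have the same $u$, then $\xi_I-\xi_I'=-(v_I-v_I')$, while $\xi$ and $\xi'$ agree outside $I$. So (6) gives $\|v_I-v_I'\|_2^2\le2\tau$.

Thus, for each $u$, the possible $v_I$ lie in a cube of side $\sqrt{2\tau}$. The vector $u$ itself lies in a cube of side $4\Gamma+2\le5\Gamma$. It follows that $\operatorname{vol}\mathcal M\le(8\Gamma\sqrt\tau)^{|I|}$. By independence, the conditional density of $\xi_I$ is at most $\phi^{|I|}$. Fubini's theorem now gives

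$$\mathbb E\operatorname{vol}_{|I|}\mathcal K_I(\xi)\le(8\phi\Gamma\sqrt\tau)^{|I|}.\tag{7}$$

For $I=\emptyset$, we interpret both sides as 1.

**Step 3: covering.** Adding a segment of length $s$ to a compact convex set increases its volume by $s$ times the volume of its projection along the segment. Applying this in each coordinate gives

$$s^{-p}\operatorname{vol}\big(\mathcal K(\xi)+[0,s]^p\big)=\sum_{I\subseteq[p]}s^{-|I|}\operatorname{vol}_{|I|}\mathcal K_I(\xi).$$

Take $s=r/\Gamma$, and call this quantity $N(\xi)$. It is the average number of cubes meeting $\mathcal K(\xi)$ in a uniformly shifted grid of side $s$. Hence at most $N(\xi)$ such cubes suffice to cover $\mathcal K(\xi)$.

By Assumption 2(ii), the solutions $w$ for which $G(w;\xi)+\Gamma\xi$ lies in a given cube form a set of diameter at most $r$. These sets cover $W(\xi)$. Summing (7) over $I$ gives $\mathbb EN\le(1+8\phi\Gamma\sqrt\tau/s)^p$, as claimed. ∎

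### A.4 Proof of Theorem 2

**Correctness.** Fix an optimal $w^*$. Suppose that a current box contains $w^*$ after Step 2. By Proposition 1, it returns a point of value at least $f^*-\tau/2$. The incumbent's value is at most $f^*$, so this box survives. By induction, a box containing $w^*$ survives at every level, and the incumbent is then $(\tau/2)$-optimal. At the last level, $\tau=\gamma\delta_0^24^{-J}\le\epsilon$.

**Number of boxes.** Fix a level. Every surviving box returned a $(3\tau/2)$-optimal point, so it is within distance $r$ of the set of $2\tau$-optimal solutions. By (5), $8\phi\Gamma^2\sqrt{2\tau}/r=1/p$. Theorem 1 therefore provides a family of cubes of side $3r$, of expected size at most $e$, such that every surviving box meets one of them. This family depends on $\xi$ but not on the shift.

Fix $\xi$ and one such cube. In coordinate $j$, every cut made so far is at a multiple of $\rho$. If this coordinate has been cut, the spacing of the cuts divides $\delta_0/2$ and is at least $\delta/2$. Each multiple of $\rho$ is then a cut with probability at most $2\rho/\delta$.

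An interval of length $3r$ contains at most $3r/\rho+1\le4r/\rho$ such multiples. The number $n_j$ of cuts meeting the cube in coordinate $j$ thus satisfies $\mathbb En_j\le8r/\delta=1/(2m)$. The cube meets at most $\prod_j(1+n_j)$ boxes, and the $n_j$ are independent. In expectation, it meets at most $(1+1/(2m))^{2m}\le e$ boxes.

So at most $e^2$ boxes survive each level in expectation. Each has two children, and there are $2mJ$ levels. The expected number of evaluations is at most $4e^2mJ<30mJ$, and Proposition 1 gives the operation count.

**Precision.** The last $k$ entries of each label are computed exactly, so feasibility is unaffected by rounding. Suppose that the objective data are evaluated with error at most $\zeta$. Each estimate on values in A.2, and each comparison of values, then changes by at most $\mathrm{poly}(m,\Gamma)\zeta$. Both arguments above have slack $\tau/2$. It therefore suffices to take $\zeta=\tau/\mathrm{poly}(m,\Gamma)$, which needs the stated number of bits. ∎

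### A.5 Proof of Proposition 2

Take a 3-SAT formula with $N$ clauses. Use one binary variable for each of its variables and two binary slack variables for each clause, so that $m\le5N$. Let all intervals be $\{0\}$. For clause $e$, let $d_e(y)\in\{0,\dots,5\}$ be the number of its true literals plus its two slack variables. This function is affine in $y$. The formula is satisfiable exactly when some $y$ has $d_e(y)=3$ for all $e$.

Divide the clauses into $T-1$ groups of at most $n=\lceil N/(T-1)\rceil$ clauses. Let $S_t(y)\in[0,1)$ be the number whose base-6 digits are the $d_e(y)$ of group $t$. Let $v_t$ be the number obtained when these digits all equal 3. Define

$$f_0(y)=-\sum_t\frac{(S_t-v_t)^2}{1+S_t}=\sum_t(1+2v_t-S_t)-\sum_t\frac{(1+v_t)^2}{1+S_t}.$$

The first sum on the right is a single ratio with denominator 1, and it absorbs the perturbation. So we have $T$ ratios and $\Gamma=O(T)$. Put $\mu=36^{-n}/2$. Then $f_0(y)=0$ if all digits equal 3, and $f_0(y)\le-\mu$ otherwise.

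Draw the noise uniformly from $[-\mu/(4m),\mu/(4m)]$, generating its bits as needed, and take $\epsilon=\mu/4$. The noise changes each value by at most $\mu/4$. If the formula is satisfiable, every $\epsilon$-optimal solution has $f_0\ge-3\mu/4$, and so it gives a satisfying assignment. The same holds without noise.

Both $\log\phi$ and $\log(1/\epsilon)$ are $O(N)$, which proves (i). For fixed $T$, we have $(m\phi/\epsilon)^{cT}=\mathrm{poly}(N)\,2^{O(cN)}$, with an absolute constant in the exponent. Stop the algorithm after three times its expected time bound. For small enough $c$, this contradicts the randomized ETH, which proves (ii). ∎

### A.6 Proof of Lemma 2

When the number of real variables is fixed, the following tasks take polynomial time in the bit model (Basu et al., 2006, Chapters 13 and 14):

- **(F1)** eliminating the quantifiers of a first-order formula in rational polynomials;
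- **(F2)** listing the sign vectors attained by a family of rational polynomials.

Bisection with (F1) also gives:

- **(F3)** finding a rational point within $2^{-n}$ of a nonempty set defined by such a formula inside a given box.

We use induction on $d$. The case $d=0$ follows from (F3).

For $d\ge1$, it suffices to treat one function. Indeed, compute a list for each $\psi_j$ with $n+\lceil\log_2M\rceil$ in place of $n$. By (F1), describe the set on which each listed polynomial is within $2^{-n}$ of its function. Apply (F2) to all polynomials in these descriptions. Each sign vector determines which listed polynomials are accurate. Whenever every $\psi_j$ has an accurate one, output one such tuple.

So let $\psi$ be a single function. Write $\theta=(u,s)$ with $s\in[0,1]$, and put $N=n+1$.

**Step 1: intervals with a monotone derivative.** Let $Q(u,s,v)$ be the squarefree part of the product of the nonzero polynomials that describe the graph $v=\psi(u,s)$. A graph has empty interior, so $Q$ vanishes on it. In particular, $Q$ involves $v$. Let $D_0(u,s)\not\equiv0$ be the product of the leading coefficient of $Q$ in $v$ and the resultant of $Q$ and $Q_v$.

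Fix $u$ and an interval of values of $s$ in $(0,1)$ on which $D_0\neq0$. Over this interval, the real roots of $Q$ are simple and form analytic branches. At each point of a branch, exactly one irreducible factor of $Q$ vanishes, and by connectedness it is always the same factor. Every polynomial in the description therefore has constant sign on each branch. Hence $\psi(u,\cdot)$ coincides with one branch.

Implicit differentiation gives $\partial_s^j\psi=R_j/Q_v^{2j-1}$, where $R_1=-Q_s$ and

$$R_{j+1}=Q_v(Q_v\,\partial_sR_j-Q_s\,\partial_vR_j)-(2j-1)R_j(Q_vQ_{vs}-Q_sQ_{vv}).$$

Degrees and coefficient lengths grow polynomially in $j$. By (F1), describe the sets of $\theta$ on which $R_{N+1}(\theta,\psi(\theta))$ is positive and negative. Let $D_1$ be the product of the nonzero polynomials in these descriptions, and put $D=s(1-s)D_0D_1$. Between consecutive roots of $D(u,\cdot)$ in $[0,1]$, the function $\partial_s^{N+1}\psi$ has constant sign, so $\partial_s^N\psi$ is monotone.

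**Step 2: interpolation.** Put $N'=n+3+\lceil\log_2\deg D\rceil$. Discard the null set of $u$ with $D(u,\cdot)\equiv0$. Also discard the points $(u,s)$ with $s$ within $2^{1-N'}$ of a root. These have volume at most $2^{-n-1}$.

For a remaining point, let $\varrho$ be the root nearest to $s$. Then $2h\le|s-\varrho|\le4h$ for some $h\in\{2^{-2},\dots,2^{-N'}\}$. Also, $s$ lies in $I=\varrho+\frac h{16}[j,j+1]$ for some integer $|j|\le64$.

For $s'\in I$, the interval $[s'-h,s'+h]$ lies in $(0,1)$ and contains no root. Apply the mean value theorem for $N$-th differences, with step $h/N$, to each half of it. Each half contains a point where $|\partial_s^N\psi|\le(2N/h)^N$. By monotonicity, the same bound holds at $s'$. Interpolation at $N$ equally spaced nodes $\varrho+t_\nu$ of $I$ therefore has error at most

$$\frac{(2N/h)^N(h/16)^N}{N!}\le(e/8)^N\le2^{-n-1}.$$

The interpolant is

$$\sum_{\nu\in[N]}\psi(u,\varrho+t_\nu)\,\mathcal L_\nu(s-\varrho),\tag{8}$$

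where the offsets $t_\nu$ and the Lagrange polynomials $\mathcal L_\nu$ are rational and depend only on $h,j,N$.

**Step 3: induction.** By Thom's lemma, distinct real roots of a nonzero univariate polynomial give different sign vectors to its derivatives. Use (F2) to list the sign vectors $\chi$ of $(D,\partial_sD,\partial_s^2D,\dots)$ that begin with 0 and are not all zero. Let $\varrho_\chi(u)$ be the root in $[0,1]$ with sign vector $\chi$, or 0 if there is none.

Consider all functions $\varrho_\chi(u)$ and $\psi(u,\varrho_\chi(u)+t_\nu)$, setting the latter to 0 where undefined. There are polynomially many, and (F1) describes their graphs in polynomial time. Apply the induction hypothesis to them with accuracy $2^{-n'}$. Substitute each resulting tuple in (8), for every $\chi,h,j$.

The coefficients of the $\mathcal L_\nu$ have polynomial length. A polynomially bounded $n'\ge n+1$ therefore makes the additional error at most $2^{-n-1}$. The additional exceptional set has volume at most $2^{-n-1}$. ∎

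### A.7 Proof of Theorem 3

Let $d=2T+k$. The *contribution* of an option is $(s_i(w_i),A_iy_i+B_ix_i)\in\mathbb R^d$. Contributions are bounded by $2^{\mathrm{poly}(L)}$. As a function of their total, the objective is $2^{\mathrm{poly}(L)}$-Lipschitz within distance $1/2$ of the totals of split solutions.

Choose $\delta=\epsilon2^{-\mathrm{poly}(L)}$ small enough that errors of $O(m\delta)$ in the total change the objective and the constraints by at most $\epsilon$. Replace the functions by piecewise polynomials within $\delta$. The approximate contributions of item $i$ then form a finite union $\mathcal S_i$ of closed polynomial arcs. Put $\mathcal K_j=\sum_{i\le j}\operatorname{conv}\mathcal S_i$, with $\mathcal K_0=\{0\}$. All these sets lie in $[-R,R]^d$ for some $R=2^{\mathrm{poly}(L)}$.

**Step 1: approximate the sums.** The support function of $\mathcal K_j$ is $H=\sum_{i\le j}H_i$, where $H_i(\theta)=\max_{v\in\mathcal S_i}\theta\cdot v$. The graph of each $H_i$ is available by (F1). Put $\zeta=\delta/(2+2dR)$, and apply Lemma 2, after rescaling, to $H_1,\dots,H_j$ on $[-1,1]^d$.

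For each listed tuple, let $P$ be the sum of its components. Let $E_P$ be the part of the cube on which every component is within $\zeta/m$ of its function. We can describe $E_P$ by (F1), and $|P-H|\le\zeta$ on it. Choose the accuracy so that these sets miss a volume less than $\zeta^d$. Every point of the cube is then within distance $\zeta$ of one of them. Define

$$\widetilde{\mathcal K}_j=\{z\in[-R,R]^d:\ \theta\cdot z\le P(\theta)+\zeta\ \text{ for all }P\text{ and all }\theta\in E_P\}.$$

This set contains $\mathcal K_j$ and has a polynomial-size description by (F1). For $z\in\widetilde{\mathcal K}_j$, the function $\theta\cdot z-H(\theta)$ is at most $2\zeta$ on each $E_P$ and is $2dR$-Lipschitz. It is thus at most $\delta$ on the cube. Its maximum there is the $\ell_1$-distance from $z$ to $\mathcal K_j$. So $\widetilde{\mathcal K}_j$ lies within distance $\delta$ of $\mathcal K_j$.

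**Step 2: optimize.** Consider the points of $\widetilde{\mathcal K}_m$ whose last $k$ coordinates exceed $C$ by at most $m\delta$. The total of every feasible split solution is within $m\delta$ of this set. Using bisection on the objective value and then (F3), find a rational $z^m$ within $\delta$ of a $\delta$-optimal point of this set. Its distance from $\mathcal K_m$ is at most $e_m=2\delta$.

**Step 3: recover the items.** Suppose that $z^j$ is within $e_j$ of $\mathcal K_j$. By Carathéodory's theorem, there is a convex combination $v$ of $d+1$ points of $\mathcal S_j$ such that $z^j-v$ is within $e_j$ of $\widetilde{\mathcal K}_{j-1}$.

Enumerate the arcs containing these points. The weights and arc parameters are a fixed number of unknowns, so (F3) approximates a solution. Keep the rational weights in the simplex and the parameters in their intervals, changing $v$ by at most $\delta$. Then $z^{j-1}=z^j-v$ is within $e_{j-1}=e_j+2\delta$ of $\mathcal K_{j-1}$. The precision needed does not grow from one item to the next. After $m$ steps, we have a split solution whose total is within $O(m\delta)$ of $z^m$.

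**Step 4: reduce the splitting.** Keep the options found and vary their weights, holding the $T$ approximate denominators and the $k$ constraint totals fixed. The approximate objective is now linear. Including the normalization for each item, this linear program has $m+T+k$ equations. A basic optimal solution has at most $m+T+k$ positive weights, and hence at most $T+k$ split items. Returning to the true functions changes the total by at most $m\delta$. ∎

### A.8 Proofs of Propositions 3 and 4

In both cases, Assumptions 1 and 2(i) hold with $\Gamma=\mathrm{poly}(m,V)$, since the data and their first two derivatives are polynomially bounded. By Theorem 2, it remains to check Assumption 2(ii). We use that $P_{t0}\ge\pi:=1/((m+1)V^2)$, that $P_{ti}\ge\pi$ whenever $y_i=1$, and that $\|w-w'\|\le2V$.

*Location.* We have $\partial f/\partial\kappa_{1i}=\alpha_i$ and $\partial f/\partial\eta_{1i}=x_i\alpha_i$, where $\alpha_i=\omega_1P_{1i}P_{10}$. If $y_i\ne y_i'$ for some $i$, then $|\alpha_i-\alpha_i'|\ge\pi/V$, which suffices. If $y=y'$, each open site satisfies

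$$(\pi/V)|x_i-x_i'|\le|x_i\alpha_i-x_i'\alpha_i'|+V|\alpha_i-\alpha_i'|,$$

and each closed site has $x_i=x_i'=0$.

*Assortment and pricing.* We have $G_i=-S_i$, where $S_i=\sum_t\omega_tP_{ti}$ is the demand for product $i$. If $y_i\ne y_i'$, then $|S_i-S_i'|\ge\pi/V$. If $y=y'$, then on the offered products

$$-\frac{\partial S_i}{\partial x_j}=\sum_t\omega_t|\eta_{tj}|P_{tj}\big(\mathbf 1_{i=j}-P_{ti}\big).$$

This matrix has nonpositive off-diagonal entries. Its $j$-th column sum is $\sum_t\omega_t|\eta_{tj}|P_{tj}P_{t0}\ge\pi^2/V^2$. Both properties persist when we average along the segment from $x$ to $x'$. Column diagonal dominance then gives $\|S-S'\|_1\ge(\pi^2/V^2)\|x-x'\|_1$. ∎

### A.9 Proof of Proposition 5

Assumption 3 holds: approximate $e^{-\beta_ix}$ by a Taylor polynomial where $\beta_ix\le\mathrm{poly}(L,n)$, and by zero beyond. We apply Theorem 3 with a sufficiently small accuracy $\delta=\epsilon2^{-\mathrm{poly}(L)}$.

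Given a split solution, offer each product with $\mathbb Ey_i>0$ at the price $\hat x_i\ge l_i$ defined by

$$e^{-\beta_i\hat x_i}=\mathbb E\big[y_ie^{-\beta_ix_i}\big].$$

This price can be computed within $\delta$ in polynomial time. The denominators do not change. In terms of $v=y_ie^{-\beta_ix_i}$, the product contributes a positive multiple of $-v(\beta_i^{-1}\ln v+c_i)$ to each numerator. This function is concave on $[0,1]$, so no numerator decreases.

(i) Take $X_i(0)=\emptyset$ for the offered products. Since $B\ge0$, the vector $l$ is feasible. If a row is tight at $l$, first fix the prices that occur in it and delete the row. The remaining rows have slack at least $s=2^{-\mathrm{poly}(L)}$ at $l$.

By Jensen's inequality, $\hat x_i\le\mathbb Ex_i\le u_i$, so $\hat x$ violates each row by at most $\delta$. Round $\hat x$ down, staying above $l$, and return $l+(1-\delta/s)(\hat x-l)$. This point is feasible, and the loss is at most $2^{\mathrm{poly}(L)}\delta$.

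(ii) The profit per customer $R_t$ in segment $t$ is at most $\bar R=\max_t\sum_ie^{\kappa_{ti}}/\beta_i$. Moreover,

$$\frac{\partial f}{\partial x_i}=\sum_t\omega_tP_{ti}\big(1-\beta_i(x_i-c_i-R_t)\big).$$

Imposing $x_i\le\max\{l_i,\ c_i+\bar R+1/\beta_i\}$ therefore does not change the optimum. Apply Theorem 3 with the single row $\sum_iy_i\le M$. At most $T+1$ products have $0<\mathbb Ey_i<1$.

If at most $M-1$ products have $\mathbb Ey_i=1$, the construction above offers at most $M+T$ products. Otherwise exactly $M$ products have $\mathbb Ey_i=1$, and the others have total weight at most $\delta$. Dropping them loses at most $2^{\mathrm{poly}(L)}\delta$. ∎
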